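# The Minimax Cost of Individual Fairness in Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual fairness (IF) asks an algorithm to be Lipschitz in the data of the person it treats. Zhang, Cen and Shah (2023) proved that pre-processing a noisy, incomplete matrix by singular value thresholding (SVT) multiplies the Lipschitz constant of a downstream algorithm by a data-dependent factor. Their factor is small for incoherent matrices that are very wide. We show that any prescribed factor $K$ can be guaranteed, without incoherence, and we determine what it costs. For bounded $m\times n$ matrices of rank $r$ sampled at rate $p$, we find the minimax error under this constraint up to absolute constants, jointly in $m,n,r,p$ and $K$. Under a mild sampling condition, SVT followed by one convex projection attains it. No tuning of SVT alone does. We also determine the minimax error of fair rules that must generalize to new records.

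## 1 Introduction

Decisions about people often rest on records that are noisy and incomplete. *Individual fairness* (IF), introduced by Dwork et al. (2012), bounds the difference between two people's outcomes by a multiple of the distance between their records. *Matrix estimation* (ME) cleans such records by pooling information across the population.

Zhang, Cen and Shah (2023), henceforth ZCS, linked the two subjects. Let $Z$ be an $m\times n$ data matrix with one row per individual, and let $h$ be an inference algorithm that is $K_1$-Lipschitz in $\ell^2$. Their main theorem (Theorem 4.1) says that $f=h\circ\mathrm{SVT}$ satisfies

$$D\big(f(i,Z),f(j,Z)\big)\le K_1K\,\|Z_i-Z_j\|_1\qquad\text{for all } i,j, \tag{1}$$

with a factor $K$ computed from the singular value decomposition of $Z$. Suppose that entries are observed with probability $p$, that $r$ components are kept, and that a strong incoherence condition holds. At the universal threshold of Chatterjee (2015), their bound on $K$ has order

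$$\sqrt{\frac{rm}{p^3N}},\qquad N=\max(m,n). \tag{2}$$

They conclude that IF improves at no cost in accuracy when $n$ is much larger than $rm$. This leaves open how small $K$ can be, and whether a cost is ever unavoidable. We settle both questions.

- **We guarantee any factor $K$, for every data matrix.** Adding a convex projection to any ME method yields (1), and we bound the extra error (Theorem 4.1). For SVT, the optimal estimation rate is preserved at a factor smaller than (2) by at least $\sqrt r/p$, with no assumption on coherence, spectral gaps or shape.

- **We prove that the trade-off is optimal among all pre-processing methods** (Theorem 4.3). For example, if $pN\ge\log N$ and $K^2\le 1/(p\log m)$, the minimax mean squared error has order
$$\min\left\{1,\ \frac{r}{p\min(m,n)}+\frac{\min\{r,\ \log m,\ 1/(1-p)\}}{np^2K^2}\right\}.$$
Corollary 4.4 covers all parameter values, with no logarithmic gap.

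- **We find the trade-off for new records.** When a fair rule must be accurate on fresh data, the term $1/(1-p)$ drops out of the minimum (Theorem 4.6). Under monotone noise, such rules also satisfy a distributional form of IF on the latent covariates, with no additive error.

## 2 Related Work

**Matrix estimation.** Without a fairness constraint, the rate $r/(p\min(m,n))$ is well known (Koltchinskii et al., 2011; Klopp, 2015). Chatterjee (2015) analyzed SVT with a universal threshold. We include short proofs of the unconstrained bounds that we need and claim no novelty for them.

**Enforcing IF.** ZCS is the closest work, and we adopt its model and metrics. We know of no later improvement of its main theorem. Projecting predictions onto the Lipschitz constraints is an existing idea. Petersen et al. (2021) formulate it as an adaptation of Dwork et al. (2012) and observe empirically that it can lose much accuracy. S. Shah (2026) studies the repair of scalar scores in the uniform norm. Our contribution is to determine the statistical cost of the projection in ME and to prove that no method pays less.

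**Fairness and accuracy.** Chzhen and Schreuder (2022) give a minimax trade-off for group fairness in regression. Xue et al. (2026) show that, in two-armed contextual bandits, the population cost of IF scales as the inverse square of the Lipschitz constant. Their outputs are scalar. Ours are vectors, and the difficulty lies in the dependence on rank, population size and missingness.

**Techniques.** Averaging a maximizer over Gaussian perturbations is a known smoothing device (Abernethy et al., 2014; Berthet et al., 2020). Our use of it is guided by work on extending Lipschitz maps into Hilbert space (Marcus and Pisier, 1984; Johnson and Lindenstrauss, 1984). We control its error by an offset maximal inequality in the style of Liang et al. (2015). The lower bounds rest on the cube inequality of Enflo (1969).

## 3 Problem Statement

### 3.1 Setup

Fix $m\ge2$, $n\ge1$, an integer $1\le r\le\min(m,n)$ and $p\in(0,1]$. Write $q=1-p$. The latent matrix $A\in[-1,1]^{m\times n}$ has rank at most $r$, and its row $A_i$ describes individual $i$.

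Let $Y_{ik}\in[-1,1]$ have mean $A_{ik}$, and let $\xi_{ik}$ be Bernoulli$(p)$, with all these variables independent. We observe the mask $\xi$ and the matrix $Z_{ik}=\xi_{ik}Y_{ik}$. As in ZCS, missing entries therefore count as zeros in all distances. We call $Z_i$ a *record* of $A_i$. An *instance* consists of $A$ and the laws of the $Y_{ik}$.

A *pre-processing method* $\Pi$ maps the observations, possibly with randomization, to a matrix $\Pi(Z)\in[-1,1]^{m\times n}$. Its error is
$$\mathrm{MSE}(\Pi)=\frac{1}{mn}\,\mathbb E\|\Pi(Z)-A\|_F^2\le 4 .$$

Logarithms are natural. The constants $c,C>0$, and those hidden in $\asymp$ and $\lesssim$, are absolute.

### 3.2 Individual Fairness

**Definition 3.1.** For $K>0$, let
$$\mathcal C_K(Z)=\big\{B\in[-1,1]^{m\times n}:\ \|B_i-B_j\|_2\le K\|Z_i-Z_j\|_1\ \text{ for all } i,j\big\}.$$
A method $\Pi$ is *$K$-fair at $Z$* if $\Pi(Z)\in\mathcal C_K(Z)$. It is *$K$-fair* if this holds for every input.

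This is exactly the property in the theorem of ZCS. Let $D$ be a metric on outcomes, and suppose that
$$D\big(h(i,B),h(j,B)\big)\le K_1\|B_i-B_j\|_2\qquad\text{for all } i,j,B. \tag{3}$$
If $\Pi$ is $K$-fair at $Z$, then $f(i,Z)=h(i,\Pi(Z))$ satisfies (1). Conversely, (1) for $h(i,B)=B_i$, Euclidean $D$ and $K_1=1$ says that $\Pi$ is $K$-fair at $Z$.

**Goal.** We seek the minimax error
$$R(K)=\inf_{\Pi\ K\text{-fair}}\ \sup_{\text{instances}}\mathrm{MSE}(\Pi).$$
We write $R(\infty)$ for the same quantity without the fairness constraint.

### 3.3 Examples

**Example 3.2 (One niche interest).** Let $p=1$, with no noise. Half of the users give rating $1$ to the same $b$ films, and all other entries are $0$. The two kinds of row are at Euclidean distance $\sqrt b$, but their $K$-fair estimates lie within $Kb$ of each other. If $b\le 1/(4K^2)$, at least half of the gap is lost, and the error is at least of order $b/n$.

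**Example 3.3 (Many niche interests).** Now take $d$ disjoint sets of $b$ films, and let all $2^d$ combinations of interests be equally common. Enflo's inequality shows that the losses add up to order $db/n$. The construction needs $d\le r$ and $2^d\le m$, which explains the quantity $\min(r,\log m)$ below.

## 4 Main Results

We describe the method in Section 4.1, bound its error in Section 4.2, and show that the bound is optimal in Section 4.3. Section 4.4 treats new records. All proofs are in the Appendix.

Throughout, let
$$R_0=\frac{r}{p\min(m,n)},\qquad \kappa=\min(r,\log m),\qquad u=\frac1{p^2K^2},\qquad H=p\log\frac1p+q\log\frac1q .$$
The cost of fairness is governed by
$$\Phi=\min\left\{\kappa u,\ \ \frac uq+\frac{\log m}{pq},\ \ \frac u{q^2}+\frac{\log m}{H}\right\}, \tag{4}$$
where the last two entries are $+\infty$ if $p=1$.

### 4.1 Projected Singular Value Thresholding

Let $Z=\sum_\ell\sigma_\ell\mathbf u_\ell\mathbf v_\ell^\top$ be a singular value decomposition. For a threshold $\tau$ and a function $\psi\ge0$, the matrix $\mathrm{SVT}(Z,\tau,\psi)$ is $\sum_{\sigma_\ell>\tau}\psi(\sigma_\ell)\mathbf u_\ell\mathbf v_\ell^\top$ with its entries clipped to $[-1,1]$.

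Our method has two steps.

1. Let $\hat p$ be the fraction of observed entries. Compute $\mathrm{SVT}(Z,\tau,\psi)$ with $\tau=C_0\sqrt{N\hat p}$ and $\psi(x)=x/\hat p$, where $C_0$ is an absolute constant fixed in Appendix A.2. Call the result $\mathrm{SVT}(Z)$, and set it to $0$ if $\hat p=0$.
2. Return the point of $\mathcal C_K(Z)$ nearest to $\mathrm{SVT}(Z)$ in Frobenius norm.

The set $\mathcal C_K(Z)$ is closed and convex and contains $0$. Step 2 is a second-order cone program of polynomial size. Neither step uses $r$ or $p$.

For any method $\Pi$, we write $\Pi_K$ for $\Pi$ followed by Step 2. The projection leaves an output unchanged if it is already $K$-fair.

### 4.2 IF With Respect to Observed Covariates

**Theorem 4.1.** *Let $\Pi$ be any pre-processing method, let $K>0$, and let $h$ satisfy (3). Then $f=h\circ\Pi_K$ satisfies (1) for every $Z$. Moreover, on every instance,*
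$$\sqrt{\mathrm{MSE}(\Pi_K)}\le\sqrt{\mathrm{MSE}(\Pi)}+C\sqrt{\frac{\Phi}{n}+\frac{\kappa}{np}} .$$

Since $\kappa\le\log m$, the theorem is informative even when $A$ has full rank. In particular, the nuclear-norm guarantee that ZCS quote from Chatterjee (2015) survives the projection, up to a factor $2$ and an added $C(u+1/p)(\log m)/n$.

**Corollary 4.2.** *If $pN\ge\log N$, then $\mathrm{MSE}(\mathrm{SVT}_K)\le C\min\{1,R_0+\Phi/n\}$ on every instance. In particular, $\mathrm{MSE}(\mathrm{SVT}_K)\le CR_0$ whenever*
$$K\ge K_0:=\sqrt{\frac{\kappa}{r}\cdot\frac{m}{pN}} .$$

The ratio of (2) to $K_0$ is $r/(p\sqrt\kappa)\ge\sqrt r/p$. For large $N$, our sampling condition is also weaker than the condition $p\ge N^{\epsilon-1}$ used by ZCS.

### 4.3 Optimal Performance Under Individual Fairness

The matching lower bound applies even to methods that are fair only half of the time. It therefore covers methods with a data-dependent factor, such as that of ZCS.

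**Theorem 4.3.** *Let $K>0$. Suppose that, on every instance, $\Pi$ is $K$-fair at $Z$ with probability at least $1/2$. Then on some instance*
$$\mathrm{MSE}(\Pi)\ge c\min\{1,R_0+\Phi/n\}.$$

**Corollary 4.4.** *For all $m,n,r,p$ and $K$,*
$$R(K)\asymp R(\infty)+\min\{1,\Phi/n\}.$$
*If $pN\ge\log N$, then $R(K)\asymp\min\{1,R_0+\Phi/n\}$, and $\mathrm{SVT}_K$ attains this order.*

The next result concerns SVT without the projection. Part (i) removes both the incoherence assumption and the factor $\sqrt r$ from the Lipschitz bound $\beta\sqrt{rm}/\tau$ of ZCS. Part (ii) shows that SVT alone still falls short of the optimum.

**Proposition 4.5.**

*(i) If $\psi(x)=\beta x$ with $\beta,\tau>0$, then $\mathrm{SVT}(\cdot,\tau,\psi)$ is $K$-fair for $K=\beta\min\{1,\sqrt m/\tau\}$.*

*(ii) Let $p=1$ and $K\le1/2$, and let $r\le\min(n,m/4)$ be a power of $2$. There is a noiseless instance on which every choice of $(\tau,\psi)$ with $\mathrm{SVT}(Z,\tau,\psi)\in\mathcal C_K(Z)$ has error at least $\frac1{64}\min\{1,r/(nK^2)\}$.*

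For example, take $p=1$, $m=n$, $r\asymp n^{2/3}$ and $K=K_0$. Every fair tuning of SVT then has worst-case error bounded away from zero, while $\mathrm{SVT}_K$ has error $O(n^{-1/3})$.

### 4.4 New Records and Latent Covariates

Definition 3.1 compares only the records in the sample. For a stronger requirement, call $\phi:[-1,1]^n\to[-1,1]^n$ a *$K$-fair rule* if $\|\phi(x)-\phi(x')\|_2\le K\|x-x'\|_1$ for all $x,x'$.

Let $Z'$ be an independent copy of $Z$. Define $R^{\rm new}(K)$ as the minimax value of
$$\frac1{mn}\sum_i\mathbb E\|\phi(Z_i')-A_i\|_2^2$$
over procedures that learn a $K$-fair rule $\phi$ from the first sample.

We say that the noise is *monotone* if $Y_{ik}$ stochastically dominates $Y_{jk}$ whenever $A_{ik}\ge A_{jk}$. Noiseless observations and $\pm1$-valued observations both have this property.

**Theorem 4.6.** *If $pN\ge\log N$, then*
$$R^{\rm new}(K)\asymp\min\left\{1,\ R_0+\frac{\min(r,\log m)}{np^2K^2}\right\}.$$
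*Under monotone noise, every fixed $K$-fair rule $\phi$ also satisfies*
$$W_1\big(\mathrm{law}\,\phi(Z_i'),\ \mathrm{law}\,\phi(Z_j')\big)\le pK\|A_i-A_j\|_1\qquad\text{for all } i,j, \tag{5}$$
*where $W_1$ is the Wasserstein distance with Euclidean cost.*

The latent guarantee of ZCS compares realized outcomes and carries an additive estimation error. Inequality (5) has no additive term, but it compares distributions.

## 5 Discussion

We now read off the trade-off in the main data regimes, assuming $pN\ge\log N$ and $R_0\le 1$.

**Complete data.** For $p=1$, we have $R(K)\asymp\min\{1,R_0+\kappa/(nK^2)\}$. Fairness is free, up to constants, for $K\ge K_0$. Below $K_0$, the error grows as $K^{-2}$ until it saturates.

**Sparse data.** For $p\le1/2$, we have $H\asymp p\log(1/p)$, so
$$\Phi\asymp\min\Big\{\kappa u,\ u+\frac{\log m}{p\log(1/p)}\Big\}.$$
If also $\log m\lesssim r\log(1/p)$, then $R(K)\asymp\min\{1,R_0+1/(np^2K^2)\}$. The critical factor is now $\sqrt{m/(rpN)}$, which is smaller than (2) by $r/p$. It tends to zero when $rp\to\infty$, even if individuals outnumber features.

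**Why missingness matters.** Independent masks push records apart, including those of people with identical latent rows. This loosens the constraints in Definition 3.1 and accounts for the last two entries of (4). Theorem 4.6 shows that this saving is confined to the sample.

## 6 Conclusion

We determined the minimax cost of the fairness guarantee introduced by ZCS and showed that projected SVT attains it. The guarantee holds for every data matrix, while the error bounds assume uniform sampling and independent bounded noise. We have not optimized constants, and we do not claim that the rule in Theorem 4.6 is efficiently computable.

## A Appendix

Write $L=\log m$, and note that $L\ge\kappa>1/2$. Let
$$\Delta=\min_{B\in\mathcal C_K(Z)}\|B-A\|_F .$$
We use the following Chernoff bound. If $W$ is a sum of independent variables in $[0,\beta]$ and $\mathbb EW=\mu$, then
$$\mathbb P(W<\mu/2)\le e^{-\mu/(8\beta)}. \tag{6}$$

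### A.1 Proof of Theorem 4.1

We construct three fair approximations of $A$, one for each entry of (4). They may depend on $A$, since they serve only to bound $\Delta$.

**Lemma A.1 (Smoothing).** *Let $S\subset[-1,1]^n$ be a nonempty set of at most $m$ points whose span has dimension at most $r$. There is a $K$-fair rule $\phi$ such that, for every $a\in[-1,1]^n$ and every record $X$ of $a$,*
$$\mathbb E\|\phi(X)-a\|_2^2\le3\min_{y\in S}\|y-a\|_2^2+32\kappa(u+1/p).$$

*Proof.* Let $\Psi(z)=\max_{y\in S}\{\langle z,y\rangle-\frac p2\|y\|_2^2\}$, and let $T(z)$ be a maximizer, with ties broken in a fixed order. For a standard Gaussian vector $G\in\mathbb R^n$, define
$$\phi(x)=\mathbb E\,T(x+G/K)\in[-1,1]^n .$$

*Fairness.* The function $\Psi$ is $1$-Lipschitz in $\ell^1$, because $S\subset[-1,1]^n$. Also $\nabla\Psi=T$ almost everywhere. Gaussian integration by parts gives $\phi(x)=K\,\mathbb E[G\,\Psi(x+G/K)]$. Hence, for every Euclidean unit vector $v$,
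$$\langle v,\phi(x)-\phi(x')\rangle\le K\,\mathbb E|\langle v,G\rangle|\;\|x-x'\|_1\le K\|x-x'\|_1 .$$

*Accuracy.* Take $G$ independent of $X$. Put $\hat y=T(X+G/K)$ and $w=X-pa+G/K$. The coordinates of $w$ are independent and centered, with variances at most $\omega:=p+K^{-2}$. Note that $\omega/p^2=u+1/p$.

Fix $y_0\in S$, and let
$$M=\max_{\delta\in S-y_0}\Big\{\frac2p\langle w,\delta\rangle-\frac14\|\delta\|_2^2\Big\}.$$
By the optimality of $\hat y$,
$$\|\hat y-a\|_2^2\le\|y_0-a\|_2^2+\frac2p\langle w,\hat y-y_0\rangle\le\|y_0-a\|_2^2+M+\frac14\|\hat y-y_0\|_2^2 .$$
The last term is at most $\frac12\|\hat y-a\|_2^2+\frac12\|y_0-a\|_2^2$. Therefore
$$\|\hat y-a\|_2^2\le3\|y_0-a\|_2^2+2M. \tag{7}$$

We bound $\mathbb EM$ in two ways. First, let $P$ be the orthogonal projection onto the span of $S$. Maximizing over that span gives $M\le4\|Pw\|_2^2/p^2$, so $\mathbb EM\le4r\omega/p^2$.

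Second, let $\theta=p/(8\omega)\le1/8$. For $\delta\in S-y_0$ we have $|\theta(X_k-pa_k)\delta_k|\le1/2$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ and the Gaussian moment generating function give
$$\mathbb E e^{\theta\langle w,\delta\rangle}\le e^{\theta^2\omega\|\delta\|_2^2}=e^{\theta p\|\delta\|_2^2/8}.$$
Summing over $\delta$ yields $\mathbb Ee^{\theta pM/2}\le m$. By Jensen's inequality, $\mathbb EM\le16L\omega/p^2$.

Thus $\mathbb EM\le16\kappa(u+1/p)$. Since $\phi(X)=\mathbb E[\hat y\mid X]$, the lemma follows from (7) and Jensen's inequality. ∎

**Lemma A.2 (Shrinkage).** *If $p<1$, then $\mathbb E\Delta^2/m\le 8u/q+64L/(pq)$.*

*Proof.* For $i\ne j$, let $\mu_{ij}=\mathbb E\|Z_i-Z_j\|_1$. We have
$$\mu_{ij}\ge p\|A_i-A_j\|_1\ge\frac p2\|A_i-A_j\|_2^2,\qquad \mu_{ij}\ge pq\|A_i\|_1\ge pq\|A_i\|_2^2 . \tag{8}$$
The first chain uses Jensen's inequality. The second counts only the coordinates observed for $i$ and missing for $j$.

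Let $\mu^*$ be the largest $\mu_{ij}$ among pairs with $\|Z_i-Z_j\|_1<\mu_{ij}/2$, or $0$ if there are none. By (6), $\mathbb P(\mu^*>x)\le m^2e^{-x/16}$. Hence $\mathbb E\mu^*\le32L+16\le64L$.

Set $t=\max\{8u/q,\ \mu^*/(pq)\}$. Let $B_i$ be $A_i$ minus its projection onto the Euclidean ball of radius $\sqrt t$ about $0$. Then $B_i\in[-1,1]^n$ and $\|B_i-A_i\|_2^2\le t$. The residual of a convex projection is nonexpansive, so $\|B_i-B_j\|_2\le\|A_i-A_j\|_2$.

If $A_i$ and $A_j$ both lie in the ball, then $B_i=B_j=0$. Otherwise (8) gives $\mu_{ij}>pqt\ge\mu^*$, and so
$$K^2\|Z_i-Z_j\|_1^2\ge\frac{K^2\mu_{ij}^2}{4}\ge\frac{K^2pqt}{4}\,\mu_{ij}\ge\frac{2\mu_{ij}}p\ge\|B_i-B_j\|_2^2 .$$
Thus $B\in\mathcal C_K(Z)$ and $\Delta^2\le mt$. Taking expectations finishes the proof. ∎

**Lemma A.3 (Isolation).** *If $p<1$, then $\mathbb E\Delta^2/m\le C\big(u/q^2+L/H+1/(pq)\big)$.*

*Proof.* Let $\rho_i=\min_{j\ne i}\|Z_i-Z_j\|_1$. Put $B_i=A_i$ if $2\|A_i\|_2\le K\rho_i$, and $B_i=0$ otherwise. For $i\ne j$,
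$$\|B_i-B_j\|_2\le K(\rho_i+\rho_j)/2\le K\|Z_i-Z_j\|_1,$$
so $B\in\mathcal C_K(Z)$. Fix $i$ and write $\alpha=\|A_i\|_2^2$. It remains to bound
$$\mathbb E\|B_i-A_i\|_2^2=\alpha\,\mathbb P(\rho_i<2\sqrt\alpha/K). \tag{9}$$

Let $\pi=\min(p,q)$. Then $\pi\log2\le H\le2\pi\log(1/\pi)$. The upper bound holds because $x\log\frac1x-(1-x)\log\frac1{1-x}$ is concave on $[0,\frac12]$ and vanishes at both ends.

Let $\eta_k=\xi_{ik}$ if $p\le1/2$, and $\eta_k=1-\xi_{ik}$ otherwise. These variables are independent Bernoulli$(\pi)$. Put $w_k=|Y_{ik}|$, $w=\sum_kw_k$ and $U=\sum_kw_k\eta_k$.

Condition on $Y_i$ and on all other rows, and fix $j\neq i$. The two values of $\eta_k$ give values of $Z_{ik}$ that are $w_k$ apart. Let $\zeta_k\in\{0,1\}$ be a value of $\eta_k$ that brings $Z_{ik}$ nearest to $Z_{jk}$. Then
$$\|Z_i-Z_j\|_1\ge V_j/2,\qquad\text{where } V_j=\sum_kw_k\mathbf 1\{\eta_k\ne\zeta_k\}.$$

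Let $\lambda=\frac12\log(1/\pi)$. We claim that the conditional expectation of $e^{\lambda(U-2V_j)}$ is at most $1$. It factors over $k$, and each factor is at most $1$:

- If $\zeta_k=0$, the $k$-th exponent is $-\lambda w_k\eta_k\le0$.
- If $\zeta_k=1$, the factor is $\pi e^{\lambda w_k}+(1-\pi)e^{-2\lambda w_k}$. This is convex in $w_k\in[0,1]$. It equals $1$ at $w_k=0$ and $\sqrt\pi+\pi(1-\pi)<1$ at $w_k=1$.

By Markov's inequality, the event $\{U\ge\pi w/2,\ V_j\le\pi w/8\}$ has conditional probability at most $e^{-\lambda\pi w/4}\le e^{-Hw/16}$. By (6), the event $\{U<\pi w/2\}$ has conditional probability at most $e^{-\pi w/8}$. Since $\mathbb Ew\ge\alpha$, (6) also gives $\mathbb P(w<\alpha/2)\le e^{-\alpha/8}$.

If $w\ge\alpha/2$ and $\rho_i\le\pi\alpha/32$, then $V_j\le\pi w/8$ for some $j$. A union bound therefore gives
$$\mathbb P(\rho_i\le\pi\alpha/32)\le e^{-\alpha/8}+e^{-\pi\alpha/16}+me^{-H\alpha/32}.$$

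Let $\alpha_0=\max\{64^2/(\pi K)^2,\ 64L/H\}$. If $\alpha\le\alpha_0$, then (9) is at most $\alpha_0$. Otherwise $2\sqrt\alpha/K\le\pi\alpha/32$ and $m\le e^{H\alpha/64}$, so (9) is at most
$$\alpha\big(e^{-\alpha/8}+e^{-\pi\alpha/16}+e^{-H\alpha/64}\big)\le8+\frac{16}\pi+\frac{64}H\le\frac C\pi .$$
The lemma follows because $\pi\ge pq$. ∎

*Proof of Theorem 4.1.* Inequality (1) holds because $\Pi_K(Z)\in\mathcal C_K(Z)$. Projection onto $\mathcal C_K(Z)$ is nonexpansive, so comparing $\Pi_K(Z)$ with the projection of $A$ gives
$$\|\Pi_K(Z)-A\|_F\le\|\Pi(Z)-A\|_F+\Delta .$$
By Minkowski's inequality, it suffices to prove $\mathbb E\Delta^2/m\le C(\Phi+\kappa/p)$.

Apply Lemma A.1 with $S$ the set of rows of $A$, and take $B_i=\phi(Z_i)$. This gives $\mathbb E\Delta^2/m\le32\kappa(u+1/p)$, which is enough if $p=1$ or $pu\le1$.

In the remaining case, $1/(pq)\le u/q^2$. Lemmas A.2 and A.3 then bound $\mathbb E\Delta^2/m$ by constant multiples of the second and third entries of (4). Taking the best of the three bounds completes the proof. ∎

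### A.2 Proof of Corollary 4.2

We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$ in absolute value. If the variances in each row sum to at most $v$, then $\mathbb P(\|X\|_{\rm op}\ge C\sqrt v+t)\le ke^{-ct^2}$ for all $t\ge0$.

Apply this to the symmetric dilation of $E=Z-pA$, with $k\le2N$ and $v=pN$. Since $pN\ge\log N$, there is an absolute constant $C_1$ with $\mathbb P(\|E\|_{\rm op}>C_1\sqrt{pN})\le1/N$. Set $C_0=2C_1$.

We have $\mathbb E(\hat p/p-1)^2\le1/(pmn)\le R_0$. By Chebyshev's inequality, the event
$$\{\|E\|_{\rm op}\le C_1\sqrt{pN},\ \ \hat p\ge p/2\}$$
fails with probability at most $1/N+4R_0\le5R_0$. Its failure contributes at most $20R_0$ to the error.

On this event $\|E\|_{\rm op}\le\tau$. By Weyl's inequality, $Z_\tau=\sum_{\sigma_\ell>\tau}\sigma_\ell\mathbf u_\ell\mathbf v_\ell^\top$ has rank at most $r$. So $Z_\tau-pA$ has rank at most $2r$ and operator norm at most $2\tau$. Clipping does not increase the error, and hence
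$$\|\mathrm{SVT}(Z)-A\|_F^2\le\frac{16r\tau^2}{\hat p^2}+2\Big(\frac p{\hat p}-1\Big)^2mn\le\frac{32C_0^2rN}{p}+8\Big(\frac{\hat p}p-1\Big)^2mn .$$
Since $R_0=rN/(pmn)$, we obtain
$$\mathrm{MSE}(\mathrm{SVT})\le CR_0. \tag{10}$$

The first claim now follows from Theorem 4.1, together with $\kappa/(np)\le R_0$ and $\mathrm{MSE}\le4$. For $K\ge K_0$ we have $\Phi/n\le\kappa u/n\le R_0$, which gives the second. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

We begin with the usual statistical lower bound.

**Lemma A.4.** *Every estimator of $A$ has worst-case error at least $\frac1{32}\min(1,R_0)$, even if it is given two independent samples.*

*Proof.* By transposition, assume $n\le m$. Choose $r$ disjoint blocks of $b=\lfloor\min(n/r,1/p)\rfloor$ columns, and draw independent uniform signs $\theta_{i\ell}$. For $k$ in block $\ell$, let $Y_{ik}$ equal $\theta_{i\ell}$ or $0$ with equal probability. All other entries are zero. Then $A$ has rank at most $r$ and equals $\theta_{i\ell}/2$ on block $\ell$ of row $i$.

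With probability $(1-p/2)^{2b}\ge1/4$, neither sample has a nonzero entry in that block of that row. On this event the posterior of $\theta_{i\ell}$ is uniform, so each of the $b$ entries has posterior risk at least $1/4$. The Bayes error is thus at least $rb/(16n)\ge\frac1{32}\min(1,R_0)$. ∎

**The cube instance.** Let $c_0=10^{-4}$. Call positive integers $(d,b)$ *admissible* if
$$s:=db\le n,\qquad d\le r,\qquad 2^d\le m,\qquad 1/p\le b\le c_0u .$$

Split the first $s$ columns into $d$ blocks of size $b$. For $x\in\{0,1\}^d$, let $a(x)\in\{0,1\}^n$ equal $x_\ell$ on block $\ell$ and zero outside the blocks.

Put $g=\lfloor m/2^d\rfloor$, so that $g2^d\ge m/2$. Index $g2^d$ rows by pairs $(\gamma,x)\in[g]\times\{0,1\}^d$, and set $A_{\gamma,x}=a(x)$. The remaining rows are zero. Take $Y=A$. This instance has rank $d$.

For $F:[g]\times\{0,1\}^d\to\mathbb R^n$, define
$$\|F\|_{\rm av}^2=\operatorname*{avg}_{\gamma,x}\|F(\gamma,x)\|_2^2,\qquad \mathcal E(F)=\operatorname*{avg}_{\gamma,x}\sum_{\ell=1}^d\|F(\gamma,x)-F(\gamma,x^\ell)\|_2^2,$$
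where $x^\ell$ is $x$ with bit $\ell$ flipped. We use the same notation for functions of $x$ alone.

Enflo's inequality states that every map $F$ from $\{0,1\}^d$ to a Hilbert space satisfies
$$\sum_x\|F(x)-F(\mathbf 1-x)\|^2\le\sum_x\sum_\ell\|F(x)-F(x^\ell)\|^2 .$$
Apply it for each $\gamma$. Since $\|a(x)-a(\mathbf 1-x)\|_2=\sqrt s$, the triangle inequality gives $\sqrt s\le\sqrt{\mathcal E(F)}+2\|F-a\|_{\rm av}$. In particular,
$$\mathcal E(F)\le s/4\quad\Longrightarrow\quad\|F-a\|_{\rm av}\ge\sqrt s/4. \tag{11}$$

Random masks distort the cube. The next lemma recovers it from the sample in three different ways.

**Lemma A.5.** *Let $(d,b)$ be admissible, and assume one of the following:*

- *(a) $qd\le1$;*
- *(b) $d\le c_0L$, $q\le1/2$, $qs\le c_0L$ and $q^2s\le c_0u$;*
- *(c) $d\le c_0L$, $p<1$ and $Hs\le c_0L$.*

*Then, on the cube instance, $\Delta^2\ge ms/128$ with probability at least $3/4$.*

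*Proof.* Each event below depends only on the mask, and $B$ denotes an arbitrary element of $\mathcal C_K(Z)$. In cases (b) and (c), $1\le d\le c_0L$ forces $m\ge e^{10^4}$.

*(a) Neighboring rows stay close.* The distance $\|Z_{\gamma,x}-Z_{\gamma,x^\ell}\|_1$ is a sum of independent Bernoulli variables. Its mean is at most $pb+2pqs\le3pb$. As $pb\ge1$, its second moment is at most $12p^2b^2$. Hence
$$\mathbb E\sup_B\mathcal E(B)\le12dK^2p^2b^2=12sb/u\le12c_0s .$$
With probability at least $3/4$, every $B$ therefore has $\mathcal E(B)\le48c_0s\le s/4$. By (11), $\Delta^2\ge g2^ds/16\ge ms/32$.

*(b) Fully observed rows constrain the others.* Call a row *complete* if its first $s$ entries are all observed. A complete row $(\gamma,x)$ has record $a(x)$. Since $p^s\ge e^{-2qs}$, we have $gp^s\ge m^{1-3c_0}/2\ge\sqrt m/2$. So every $x$ has a complete row, except with probability at most $2^de^{-\sqrt m/2}\le1/8$.

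On this event, let $F(x)$ be the row of $B$ at a complete row of type $x$. Using $K^2\le4/u$, we get $\mathcal E(F)\le dK^2b^2\le4c_0s$. By (11), $\|F-a\|_{\rm av}\ge\sqrt s/4$.

Fairness also gives
$$\|B-F\|_{\rm av}^2\le K^2\operatorname*{avg}_{\gamma,x}\|Z_{\gamma,x}-a(x)\|_1^2 .$$
Each distance on the right is binomial with mean at most $qs$. Since $u\ge1/c_0$, the right side has expectation at most $(4/u)(qs+q^2s^2)\le8c_0s$. With probability at least $7/8$, it is at most $64c_0s\le s/64$.

When both events occur, $\|B-a\|_{\rm av}\ge\sqrt s/8$ for every $B$. Hence $\Delta^2\ge ms/128$.

*(c) Rows with the same mask form cubes.* Let $\nu$ be the law of a row's mask on the first $s$ columns. For $\chi\in\{0,1\}^s$, let $n_\ell(\chi)$ be its number of ones in block $\ell$. We have $\mathbb E_\nu\log(1/\nu(\chi))=Hs$ and $\mathbb E_\nu\sum_\ell n_\ell(\chi)^2\le2dp^2b^2$. By Markov's inequality, the set
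$$\mathcal T=\Big\{\chi:\ \nu(\chi)\ge e^{-4Hs},\ \ \sum_\ell n_\ell(\chi)^2\le8dp^2b^2\Big\}$$
has $\nu(\mathcal T)\ge1/2$.

We also have $2^d|\mathcal T|\le2^de^{4Hs}\le\sqrt m$, and $g\nu(\chi)\ge\sqrt m/2$ for each $\chi\in\mathcal T$. Consider the event that, for every $x$ and every $\chi\in\mathcal T$, at least $g\nu(\chi)/2$ rows of type $x$ have mask $\chi$. By (6), it fails with probability at most $\sqrt m\,e^{-\sqrt m/16}\le1/4$.

Assume that it holds. Rows with the same $x$ and $\chi$ have the same record, so $B$ assigns them a common value $F_\chi(x)$. For $\chi\in\mathcal T$, fairness gives
$$\mathcal E(F_\chi)\le K^2\sum_\ell n_\ell(\chi)^2\le8sb/u\le s/4 .$$
By (11),
$$\|B-A\|_F^2\ge\sum_{\chi\in\mathcal T}\frac{g\nu(\chi)}2\cdot2^d\cdot\frac s{16}\ge\frac{ms}{128}.\qquad∎$$

*Proof of Theorem 4.3.* Put $s_0=\min(n,\Phi)$ and $\epsilon=c_0^2/8$. In view of Lemma A.4, it suffices to find an instance with error at least $cs_0/n$.

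If $s_0\le4\kappa/(\epsilon p)$, then $s_0/n\lesssim\min(1,R_0)$, and Lemma A.4 supplies the instance. So assume $s_0>4\kappa/(\epsilon p)$.

*Choice of the cube.* Since $\kappa>1/2$ and $s_0\le\kappa u$, both $\epsilon s_0$ and $c_0u$ exceed $2/p$. Define
$$b=\lfloor\min(\epsilon s_0,c_0u)\rfloor,\qquad d=\lfloor\epsilon s_0/b\rfloor .$$
Then $1/p\le b\le c_0u$ and $\epsilon s_0/2\le s\le\epsilon s_0$.

If $d=1$, the pair is admissible. If $d\ge2$, then $b\le\epsilon s_0/2<\lfloor\epsilon s_0\rfloor$, so $b=\lfloor c_0u\rfloor\ge c_0u/2$. It follows that
$$d\le\frac{c_0s_0}{4u}\le c_0\kappa, \tag{12}$$
and the pair is again admissible.

*One case of Lemma A.5 applies.* If $d=1$, then (a) holds. Suppose $d\ge2$, so that $d\le c_0L$ by (12).

- If $q\Phi\le4u$, then (12) gives $qd\le c_0$, so (a) holds. This includes the case $p=1$.
- If $p<1$ and $H\Phi\le2L$, then $Hs\le2\epsilon L$, so (c) holds.
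- Otherwise $\Phi>4u/q$ and $\Phi>2L/H$. The second and third entries of (4) then force $\Phi\le2L/(pq)$ and $\Phi\le2u/q^2$. From $4u/q<2u/q^2$ we get $q<1/2$. Hence $qs\le4\epsilon L$ and $q^2s\le2\epsilon u$, so (b) holds.

With probability at least $1/4$, we therefore have both $\Delta^2\ge ms/128$ and $\Pi(Z)\in\mathcal C_K(Z)$. Consequently $\mathrm{MSE}(\Pi)\ge s/(512n)\ge cs_0/n$. ∎

*Proof of Corollary 4.4.* The lower bounds follow from Theorem 4.3 and $R(K)\ge R(\infty)$. Applying Theorem 4.1 to a nearly minimax unconstrained method gives
$$R(K)\lesssim\min\{1,R(\infty)+R_0+\Phi/n\}.$$
By Lemma A.4, $\min(1,R_0)\lesssim R(\infty)$, which proves the first upper bound. The second is Corollary 4.2. ∎

### A.4 Proof of Proposition 4.5

(i) Let $P=\sum_{\sigma_\ell>\tau}\mathbf v_\ell\mathbf v_\ell^\top$. Row $i$ of the output is $\beta PZ_i$, clipped. For each coordinate vector $e_k$, we have $\|Pe_k\|_2\le1$ and
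$$\tau^2\|Pe_k\|_2^2\le\sum_\ell\sigma_\ell^2\langle\mathbf v_\ell,e_k\rangle^2=\|Ze_k\|_2^2\le m .$$
The claim follows because $\|Px\|_2\le\|x\|_1\max_k\|Pe_k\|_2$ and clipping is nonexpansive.

(ii) Stack $\lfloor(m-r-1)/r\rfloor$ copies of an $r\times r$ Hadamard matrix, one identity matrix, and enough zero rows to reach $m$ rows. There is at least one zero row, and there are at least $m-2r\ge m/2$ Hadamard rows. Repeat each column $b=\lfloor\min\{n/r,1/(4K^2)\}\rfloor$ times and pad with zero columns. Let $A=Z$ be the result.

All nonzero singular values of $A$ are equal, and its entries lie in $\{0,\pm1\}$. So every choice of $(\tau,\psi)$ returns $\alpha A$ for some $\alpha\in[0,1]$.

Fairness between an identity row and a zero row requires $\alpha\sqrt b\le Kb$, whence $\alpha\le1/2$. The Hadamard rows alone then contribute error at least $rb/(8n)\ge\frac1{64}\min\{1,r/(nK^2)\}$. ∎

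### A.5 Proof of Theorem 4.6

*Upper bound.* Let $\tilde A$ be nearest to $\mathrm{SVT}(Z)$ among matrices in $[-1,1]^{m\times n}$ of rank at most $r$. Since $A$ is such a matrix, $\|\tilde A-A\|_F\le2\|\mathrm{SVT}(Z)-A\|_F$.

Let $\phi$ be the rule of Lemma A.1 for the set of rows of $\tilde A$. Conditionally on the first sample, apply that lemma to each $Z_i'$. By (10), the error is at most
$$12\,\mathrm{MSE}(\mathrm{SVT})+\frac{32\kappa}{n}\Big(u+\frac1p\Big)\lesssim R_0+\frac{\kappa u}n .$$
It is also at most $4$.

*Lower bound.* Lemma A.4 gives $R^{\rm new}(K)\ge c\min(1,R_0)$. Put $s_0=\min(n,\kappa u)$. As in the proof of Theorem 4.3, we may assume $s_0>4\kappa/(\epsilon p)$. The choice of the cube there used only this inequality and $s_0\le\min(n,\kappa u)$. It thus yields an admissible pair with $s\ge\epsilon s_0/2$.

On this cube instance, condition on the learned rule $\phi$, and let $F(x)=\mathbb E[\phi(Z'_{1,x})\mid\phi]$. Coupling the records of $a(x)$ and $a(x^\ell)$ through a common mask shows that $\|F(x)-F(x^\ell)\|_2\le Kpb$. Hence $\mathcal E(F)\le sb/u\le s/4$. By Jensen's inequality and (11), the error is at least
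$$\frac{g2^d}{mn}\cdot\frac s{16}\ge\frac s{32n}\ge\frac{cs_0}n .$$

*Proof of (5).* Couple records $X$ of $A_i$ and $X'$ of $A_j$ by using a common mask and, independently in each column, the quantile coupling of $Y_{ik}$ and $Y_{jk}$. Under monotone noise, each difference $X_k-X_k'$ is either almost surely nonnegative or almost surely nonpositive. So $\mathbb E\|X-X'\|_1=p\|A_i-A_j\|_1$, and therefore $\mathbb E\|\phi(X)-\phi(X')\|_2\le pK\|A_i-A_j\|_1$. ∎
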